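\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}_{d,K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sD}{\mathsf{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}

\title{How Far Invariance Extends Beyond the Observed Transformations:\\ Optimal Rates for Invariant Kernels from Unlabeled Templates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
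Invariance to unknown unitary transformations can be transferred to new inputs from unlabeled templates that were seen transforming. Existing guarantees either stop at the observed transformations or rest on a spanning or localization condition. We determine what can be learned without such conditions. With $K$ templates in dimension $d$, the minimax error in matching two inputs under a transformation of word length $\ell$ in the observed ones is of order $\min\{1,\sqrt{d^{\ell-1}/K^\ell}\}$. The law holds for every group, with a notion of length adapted to the representation, and knowing the relations of the group does not improve it. So nothing beyond length one can be learned from $o(\sqrt d)$ templates, while every fixed composition can be learned from $o(d)$. We deduce the optimal rate for the group-integrated RBF kernel of any compact group acting with bounded frequencies, the exact limiting risk of every continuous kernel between consecutive thresholds, and the exact number of labels that the templates save in a model classification task.
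\end{abstract}

\section{Introduction}\label{sec_intro}

A classifier that ignores nuisance transformations of its input needs fewer labels. When the transformations form a known group, the saving is well understood \citep{bietti,tahmasebi}. Often they are not known. What one has instead is a stock of unlabeled templates, each seen under a few transformations, such as neighbouring frames of a video or two views of an image. \citet{pal} isolated the two difficulties of this situation: the group is seen acting only on unlabeled data, and only a part of it is seen. They asked for invariant kernels that cope with both. We determine how much invariance \emph{any} method can extract from such data.

\textbf{Prior Art: Invariance from Templates.} Averaging a kernel over a known group makes it invariant \citep{haasdonk}. \citet{anselmi} observed that unitarity lets one move the transformation from the input to a template. \citet{pal} carried this idea into the RKHS. Their Theorem~3.1 gives the invariant kernel when the whole group is observed and the inputs lie in the span of the templates. Their Theorem~5.1 treats a partially observed group under a support condition. \citet{mroueh} and \citet{raj} proved that pooled random features converge to a kernel averaged over the distribution from which the transformations are sampled. None of these results gives a lower bound, or a guarantee for general inputs under transformations that were never sampled.

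\textbf{Prior Art: Symmetry Discovery.} \citet{mixon} recover a finite group of isometries from complete generic orbits, which must nearly span the space. For a group of bounded order this takes $\Omega(d)$ templates. \citet{christie} and \citet{soleymani} use labeled data to find an unknown subgroup of a group whose action is known. In our setting the action itself is unknown, and the data are too few to recover it.

\textbf{Prior Art: Estimation from Fewer Samples than Dimensions.} Polynomials of an unknown matrix can be estimated by multiplying independent noisy copies of it \citep{li,kong17,kong18}. Our estimator is an instance of this idea. Exponents of the form $1-1/\ell$ appear in that work, and \citet{kong18} prove lower bounds for regression with one unknown covariance matrix. Lower bounds for matrix--vector queries to one symmetric matrix rotate it at random and compare Gram matrices \citep{chewi,derezinski}, as we do in our first step. Paths along which low moments are constant are used by \citet{yang}, among others. Our main new result is a matching lower bound for \emph{several non-commuting matrices subject to arbitrary relations}. A Gaussian approximation of the Gram matrix cannot give it. Such an approximation fails in total variation beyond $K\approx d^{1/3}$ \citep{bubeck}, and the thresholds we need start at $\sqrt d$.

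\textbf{Motivating Problems.} The work above leaves two questions.

\textit{\textbf{Problem A: (Reach)} Given $K$ partially transformed templates in dimension $d$, under which unobserved transformations can two inputs still be recognized as versions of each other?}

\textit{\textbf{Problem B: (Cost)} How many templates does the globally invariant kernel require, and how many labels are saved when there are fewer?}

\textbf{Word Length and Invariance.} Both answers are read off a Cayley graph. Call a transformation \emph{observed} if it carries one recorded view of a template to another. These transformations generate a word metric. As $K$ grows, the set of transformations that can be handled is a ball in this metric, and its radius increases by one at each of the scales $1,\ d^{1/2},\ d^{2/3},\ d^{3/4},\dots$

\textbf{Contributions.}
\begin{enumerate}
\item We solve Problem A. A transformation of length $\ell$ costs $d^{1-1/\ell}$ templates, and the minimax error is determined up to constants for all $K\le cd$ (Theorem~\ref{th_rate}).
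\item We find the optimal rate for the globally invariant RBF kernel. It is governed by a diameter, and it is dimension-free exactly when that diameter is one (Theorem~\ref{th_kernel}).
\item Between consecutive thresholds we compute the limit of the minimax risk for every continuous target (Theorem~\ref{th_complete}).
\item We identify the labeled sample complexity of a model task as a covering number of the Cayley graph (Theorem~\ref{th_labels}).
\end{enumerate}

\textbf{Organization.} Section~\ref{sec_compose} presents the model and the estimator. Section~\ref{sec_limits} shows that the estimator is optimal. Section~\ref{sec_global} treats globally invariant kernels and classification, and Section~\ref{sec_examples} gives examples. The proofs of all numbered statements are in Section~\ref{sec_supp}.

\section{Partially Group Invariant Kernels: When observed transformations are composed}\label{sec_compose}

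\textbf{Premise:} A group $\G$ acts on $\C^d$ through an unknown unitary representation $\rho$. Fix a finite family $\cS$ of finite subsets of $\G$, each containing the identity. For each $S\in\cS$ we draw $K$ templates and observe, for each such template $t$, the indexed partial orbit $(\rho(s)t)_{s\in S}$. All templates are independent standard complex Gaussian vectors, so $\E tt^*=I$. A single set $S=\G_0$ is the setting of \citet{pal}, and sets of the form $\{1,g\}$ give pairs of views.

We are also given inputs $\mathbf x=(x_1,\dots,x_N)$ in the unit ball, fixed before the templates are drawn. They stand for the labeled and test samples. No transformed copies of them are supplied.

\begin{definition}[\textit{Observed Transformations}]
Let $B=\bigcup_{S\in\cS}SS^{-1}$. This set is symmetric and contains $1$. Let $B^r$ be the set of products of $r$ elements of $B$, with $B^0=\{1\}$.
\end{definition}

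\begin{definition}[\textit{Gram Function}]
The Gram function of $\mathbf x$ is $\gamma_{\mathbf x}(g)=(x_i^*\rho(g)x_{i'})_{i,i'\le N}$, for $g\in\G$.
\end{definition}

The kernels of interest are functions of $\gamma_{\mathbf x}$. Take the RBF kernel $k(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$. Then $k(x,\rho(w)y)$ is determined by the norms of $x,y$ and by
\[
f_w=\re\, x^*\rho(w)y .
\]
For unit vectors, $f_w=1$ exactly when $x=\rho(w)y$. The pooled kernel $|S|^{-2}\sum_{s,s'\in S}k(\rho(s)^*x,\rho(s')^*y)$, which random features approximate, involves $f_w$ only for $w\in B$.

One can reach further by composing. Let $w=g_1\cdots g_\ell$, where $g_h=s_hs_h'^{-1}$ and $s_h,s_h'$ lie in a common member of $\cS$. Let $T_1,\dots,T_\ell$ be disjoint batches of $K_0=\lfloor K/\ell\rfloor$ templates, written as $d\times K_0$ matrices, with $T_h$ observed under both $s_h$ and $s_h'$. Put
\[
\widehat g_h=\frac1{K_0}\,(\rho(s_h)T_h)\,(\rho(s_h')T_h)^*,\qquad \widehat w=\widehat g_1\cdots\widehat g_\ell .
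\]

\begin{lemma}\label{lem_compose} (Composition) For every unitary representation $\rho$, all unit vectors $x,y$ and all $\ell\le K\le d$, the estimate $x^*\widehat wy$ is unbiased for $x^*\rho(w)y$, and
\[
\E\,|x^*\widehat wy-x^*\rho(w)y|^2=\frac{(1+d/K_0)^\ell-1}{d}\le(3\ell)^\ell\,\frac{d^{\ell-1}}{K^\ell}.
\]
\end{lemma}

The estimate takes $O(Kd)$ operations. For $K\ll d$ the vector $\widehat wy$ is almost entirely noise, so it does not resemble the virtual sample $\rho(w)y$. Its inner product with a given input can nevertheless be accurate.

\subsection{The Depth of a Transformation}

To discuss optimality, fix a sequence $(\rho_d)$ of unitary representations of $\G$, with the dimension $d$ running through an infinite set. Extend each $\rho_d$ linearly to the group algebra $\C\G$, in which $g^*=g^{-1}$.

\begin{definition}[\textit{Balanced Sequence}]
The sequence is balanced if $\omega(a)=\lim_d\tr\rho_d(a)/d$ exists for all $a\in\C\G$, and $\omega(a^*a)=0$ implies $\rho_d(a)=0$ for all $d$. Elements with $\omega(a^*a)=0$ are called null.
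\end{definition}

\begin{definition}[\textit{Depth}]
The depth $\ell(w)$ of $w\in\G$ is the least $r$ such that $w$ differs from an element of $\spn B^r$ by a null element. It is $\infty$ if there is no such $r$.
\end{definition}

There are two main kinds of balanced sequence.
\begin{enumerate}
\item \emph{Vanishing characters.} Suppose $\tr\rho_d(g)/d\to0$ for every $g\ne1$. Then only $0$ is null, and \emph{depth is word length with respect to $B$}. Examples are $\mathbb Z^2$ shifting a periodic $\sqrt d\times\sqrt d$ image, and a finite group permuting coordinates freely. A free group acting by independent Haar unitaries is almost surely another \citep{hiai}.
\item \emph{Bounded frequencies.} Suppose $\rho_d=\pi\oplus\dots\oplus\pi$ for a fixed finite-dimensional $\pi$. Then $\ell(w)$ is the least $r$ with $\pi(w)\in\spn\pi(B^r)$.
\end{enumerate}

\section{Limits of Invariance: When the templates do \textit{not} span the space}\label{sec_limits}

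We give the learner the group, the family $\cS$ and the matrices $\rho_d(g)$. We hide only the coordinates, so that $\rho=U\rho_dU^*$ for an unknown unitary $U$. For a real function $f$ of the Gram function, the minimax risk is
\[
\Risk(f)=\inf_{\widehat f}\ \sup_{U,\mathbf x}\ \E\,|\widehat f-f(\gamma_{\mathbf x})| ,
\]
where $\widehat f$ is any measurable function of the data. The positive constants $c,C,d_0$ may depend on $(\rho_d)$, on $\cS$, and on fixed parameters such as $w,\ell,r,N,\sigma$. They never depend on $d$, $K$ or the inputs.

For a tuple $\mathbf u$, let $\PP_{\mathbf u}$ be the law of the data when $U$ is Haar distributed and the inputs are $Uu_1,\dots,Uu_N$. The Gram function is then that of $\mathbf u$ under $\rho_d$. All our lower bounds come from the following result.

\begin{theorem}\label{th_indist} (Indistinguishability) Let $(\rho_d)$ be balanced, $r\ge0$, $d\ge d_0$ and $1\le K\le cd$. Let $\mathbf u,\mathbf u'$ be $N$-tuples such that
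\[
\gamma_{\mathbf u}=\gamma_{\mathbf u'}\text{ on }B^r,\qquad u_i^*\rho_d(g)u'_{i'}=0\ \text{ for all }i,i'\text{ and all }g\in B^r\cup B .
\]
Put $\mathbf x(\varphi)=\cos\varphi\,\mathbf u+\sin\varphi\,\mathbf u'$. Then
\[
\TV\big(\PP_{\mathbf x(\varphi)},\PP_{\mathbf x(\varphi')}\big)\le C\,|\varphi-\varphi'|\,\sqrt{K^{r+1}/d^{\,r}}
\]
for all $\varphi,\varphi'\in[0,\pi/2]$ if $r\ge1$, and for all $\varphi,\varphi'\in[\pi/6,\pi/3]$ if $r=0$.
\end{theorem}

The data are noiseless, and the relations of $\G$ impose exact identities on them. Theorem~\ref{th_indist} shows that these identities give no shortcut to long words. Together with Lemma~\ref{lem_compose} it solves Problem A.

\begin{theorem}\label{th_rate} (Word Length Law) Let $(\rho_d)$ be balanced and let $w\in\G$ have depth $\ell$, with $1\le\ell<\infty$. For $d\ge d_0$ and $1\le K\le cd$,
\[
c\,\min\Big\{1,\sqrt{d^{\ell-1}/K^\ell}\Big\}\ \le\ \Risk(f_w)\ \le\ C\,\min\Big\{1,\sqrt{d^{\ell-1}/K^\ell}\Big\}.
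\]
If $w$ has infinite depth, the lower bound holds for every fixed $\ell\ge1$.
\end{theorem}

\textit{Thus $f_w$ can be estimated consistently if and only if $K/d^{1-1/\ell}\to\infty$.}

\textbf{Designed Templates.} When $\cS$ consists of one set, our lower bounds hold for any $d\times K$ template matrix $T^\circ$ chosen independently of $U$. Indeed, given the Gaussian matrix $T$, choose a unitary $V$ and a $K\times K$ matrix $A$ with $T^\circ=VTA$. Then $V\rho(s)TA$ and $Vx_i$ are the data for the templates $T^\circ$ in the coordinates $VU$. The matrix $VU$ is Haar distributed and independent of $T^\circ$. So Gaussian templates can simulate any such design.

\textbf{Real Data.} For a real orthogonal representation, two real Gaussian templates $t,t'$ give the complex template $(t+\mathrm it')/\sqrt2$, so the upper bounds apply with $\lfloor K/2\rfloor$ in place of $K$. The lower bounds apply to $\rho_d$ regarded as an orthogonal representation on $\mathbb R^{2d}$.

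\subsection{Each Composition Costs a Factor $\sqrt{K/d}$}

To prove Theorem~\ref{th_indist} we differentiate the expectation of an arbitrary test along the path $\mathbf x(\varphi)$ and apply Gaussian integration by parts $r$ times. Each application lengthens a word by one letter, and all terms that involve a word in $B^r$ cancel. What remains contains derivatives of the test with respect to the Gram matrices of the templates. These have to be removed by integrating back, although the joint density of the Gram matrices is not available in closed form.

Two lemmas overcome this. The first finds a large subspace on which finitely many transformations compress to scalars. Such a subspace is a quantum error-correcting code, and the construction adapts the convexity argument of \citet{knill}.

\begin{lemma}\label{lem_code} (Scalar Compression) Let $(\rho_d)$ be balanced and let $\mathcal A\subset\C\G$ be a finite-dimensional subspace. For $d\ge d_0$ there is an isometry $\iota:\C^n\to\C^d$ with $n\ge cd$ and $\iota^*\rho_d(a)\iota=\omega(a)I$ for all $a\in\mathcal A$.
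\end{lemma}

The second uses this subspace to find an ordinary Wishart matrix inside the data, and iterates Wishart integration by parts in the manner of \citet{haff}. For a function $\Phi$ of a Hermitian matrix $W$, we define $\partial/\partial W_{kj}$ by $d\Phi=\sum_{k,j}(\partial\Phi/\partial W_{kj})\,dW_{kj}$. Off the diagonal these are Wirtinger derivatives.

\begin{lemma}\label{lem_smooth} (Smoothing) Let $e_0=I,e_1,\dots,e_m$ be Hermitian $d\times d$ matrices, and let $\iota:\C^n\to\C^d$ satisfy $\iota^*e_\mu e_{\mu'}\iota=\delta_{\mu\mu'}I$. For a standard complex Gaussian $d\times q$ matrix $T$, put
\[
W_\mu=T^*e_\mu T,\qquad R=(I-\iota\iota^*)T,\qquad \Xi=[\iota^*e_0T,\dots,\iota^*e_mT].
\]
Let $\partial^\mu$ be the $q\times q$ matrix with entries $\partial/\partial(W_\mu)_{kj}$, and let $\Delta=\Pi_0\partial^{\mu_1}\Pi_1\cdots\partial^{\mu_h}\Pi_h$, where the $\Pi$'s are diagonal projections. There are $c,C,n_0$, depending only on $m$ and $h$, with the following property. If $n\ge n_0$ and $\theta=q/n\le c$, there is a $q\times q$ matrix $H=H(\Xi)$ such that
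\[
\E[\Delta\Phi(W)\mid R]=\E[H\,\Phi(W)\mid R]
\]
for almost every $R$ and every bounded smooth $\Phi$ with bounded derivatives. Moreover $\E\|H\|_F^2\le Cq\theta^h$, and $\E|\tr H|^2\le C\theta^h$ if $h\ge1$.
\end{lemma}

\section{Globally Group Invariant Kernels: When the group is observed \textit{only} in part}\label{sec_global}

In this section $\G$ is compact, $\pi$ is a continuous finite-dimensional unitary representation, and $\rho_d=\pi\oplus\dots\oplus\pi$. With the RBF kernel $k$ and the normalized Haar measure, the invariant kernel of \citet{haasdonk} and \citet{pal} is
\[
k_\Psi(x,y)=\int_\G k(x,\rho(g)y)\,dg .
\]
Define the \emph{diameter} $D$ as the least $r$ with $\spn\pi(B^r)=\spn\pi(\G)$. It is finite whenever $B$ generates a dense subgroup. For the regular representation of a finite group it is the diameter of the Cayley graph of $B$.

\begin{theorem}\label{th_kernel} (Cost of Global Invariance) If $1\le D<\infty$, then for $d\ge d_0$ and $1\le K\le cd$,
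\[
c\,\min\Big\{1,\sqrt{d^{D-1}/K^D}\Big\}\ \le\ \Risk(k_\Psi)\ \le\ C\,\min\Big\{1,\sqrt{d^{D-1}/K^D}\Big\}.
\]
\end{theorem}

For the regular representation and one generating set $\G_0$, the rate is therefore dimension-free \textit{if and only if $\G_0\G_0^{-1}=\G$}. For use in an SVM, the estimated kernel matrix can be projected onto the positive semi-definite cone. This does not increase its Frobenius error, since the true matrix lies in the cone.

\subsection{Everything That Can Be Learned Between Two Thresholds}

For $r\ge1$, say that $K=K(d)$ lies in \emph{window $r$} if $K/d^{1-1/r}\to\infty$ and $K/d^{1-1/(r+1)}\to0$. Let $\mathcal P$ be the set of Gram functions of $N$-tuples in the unit balls of multiples of $\pi$. All of them already occur in $N\dim\pi$ copies of $\pi$, so $\mathcal P$ is a compact subset of a finite-dimensional space.

\begin{theorem}\label{th_complete} (Characterization) For every continuous $f:\mathcal P\to\mathbb R$ and every $K$ in window $r$,
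\[
\lim_{d\to\infty}\Risk(f)=\tfrac12\max\big\{f(\gamma)-f(\gamma'):\ \gamma,\gamma'\in\mathcal P,\ \gamma=\gamma'\text{ on }B^r\big\}.
\]
For $f=f_w$ the limit is the distance in operator norm from $\pi(w)$ to $\spn\pi(B^r)$.
\end{theorem}

In window $r$ the data are thus worth exactly as much, in the minimax sense, as the values of the Gram function on $B^r$. The theorem covers integrated kernels, jittering kernels $\max_gk(x,\rho(g)y)$, and the distance between two orbits. The case $r=1$ supports the pooling methods of Section~\ref{sec_intro}: with $o(\sqrt d)$ templates, no method reaches further than the set $B$ that they use.

\subsection{Labeled Sample Complexity}

Let $\G$ be finite and $\pi$ its regular representation. Let $z_+,z_-$ be the basis vectors at the identity in two different copies of $\pi$, and let $U$ be Haar distributed. The two classes are the orbits of $Uz_+$ and $Uz_-$. For a fixed set $L\subseteq\G$, the learner receives the templates and the labeled points $\rho(g)Uz_\pm$, $g\in L$. The test point is uniform on the union of the two classes.

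\begin{theorem}\label{th_labels} (Labels Saved) In window $r$, the least achievable probability of misclassifying the test point converges to $\frac12\big(1-|B^rL|/|\G|\big)$.
\end{theorem}

Vanishing error is therefore possible exactly when the balls of radius $r$ around $L$ cover the Cayley graph. One label per class suffices if and only if $r\ge D$. Theorems~\ref{th_kernel} and~\ref{th_labels} answer Problem B.

\section{Illustrations}\label{sec_examples}

Table~\ref{tab} evaluates Theorems~\ref{th_rate} and~\ref{th_kernel} in several cases. The rows with random unitaries model the experimental design of \citet{pal} in high dimension. The last row follows from the Vandermonde determinant, which gives $\dim\spn\pi(B^r)=\min\{2r+1,2\Omega+1\}$.

\begin{table}[h]
\small\centering
\caption{Consistent estimation is possible exactly when $K/d^{1-1/\ell}\to\infty$. Shifts are nonzero, $m\ge2$ and $\Omega\ge1$.}\label{tab}
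\medskip
\begin{tabular}{|l|l|l||c|}
\hline
Action & Observed sets & Target & $\ell$\\
\hline
Image shifts & $\{-1,0,1\}^2$ & shift by $(a,b)$ & $\lceil\max(|a|,|b|)/2\rceil$\\
Image shifts & $\{0,(1,0)\}$ and $\{0,(0,1)\}$ & shift by $(a,b)$ & $|a|+|b|$\\
Random unitaries & $\{1,g_1,\dots,g_{10}\}$ & $g_1g_2^{-1}$ & $1$\\
Random unitaries & $\{1,g_1,\dots,g_{10}\}$ & $g_1g_2g_3$ & $3$\\
$\mathbb Z_m$, regular & $\{0,1\}$ & $k_\Psi$ & $\lfloor m/2\rfloor$\\
$\mathrm{Sym}(m)$, regular & $\{1,\tau\}$ for each transposition $\tau$ & $k_\Psi$ & $m-1$\\
$SO(2)$, frequencies $-\Omega,\dots,\Omega$ & $\{0,\delta\}$ with $0<\delta<\pi/\Omega$ & $k_\Psi$ & $\Omega$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Unlabeled templates carry invariance beyond the transformations under which they were seen, long before they determine those transformations. The price is $d^{1-1/\ell}$ templates for a word of length $\ell$, and a product of empirical cross-covariances attains it. Our results keep the observed sets, the word length and the number of inputs fixed as $d$ grows, and the templates are not chosen adaptively. We have not determined the sharp constants at the thresholds, or the rates when the observed sets grow with $d$.

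\begin{thebibliography}{99}\small
\bibitem[Anselmi et~al.(2013)]{anselmi} F.~Anselmi, J.~Z. Leibo, L.~Rosasco, J.~Mutch, A.~Tacchetti and T.~Poggio. Unsupervised learning of invariant representations in hierarchical architectures. arXiv:1311.4158, 2013.
\bibitem[Bietti et~al.(2021)]{bietti} A.~Bietti, L.~Venturi and J.~Bruna. On the sample complexity of learning under invariance and geometric stability. \emph{NeurIPS}, 2021.
\bibitem[Bubeck et~al.(2016)]{bubeck} S.~Bubeck, J.~Ding, R.~Eldan and M.~R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures \& Algorithms} 49, 2016.
\bibitem[Chewi et~al.(2024)]{chewi} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{Journal of the ACM} 71, 2024.
\bibitem[Christie and Aston(2024)]{christie} L.~G. Christie and J.~A.~D. Aston. Symmetry: a general structure in nonparametric regression. arXiv:2404.12943, 2024.
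\bibitem[Derezi\'nski et~al.(2026)]{derezinski} M.~Derezi\'nski, E.~N. Epperly and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem[Goodman(1963)]{goodman} N.~R. Goodman. Statistical analysis based on a certain multivariate complex Gaussian distribution. \emph{Annals of Mathematical Statistics} 34, 1963.
\bibitem[Haasdonk and Burkhardt(2007)]{haasdonk} B.~Haasdonk and H.~Burkhardt. Invariant kernel functions for pattern analysis and machine learning. \emph{Machine Learning} 68, 2007.
\bibitem[Haff(1979)]{haff} L.~R. Haff. An identity for the Wishart distribution with applications. \emph{Journal of Multivariate Analysis} 9, 1979.
\bibitem[Halko et~al.(2011)]{halko} N.~Halko, P.-G. Martinsson and J.~A. Tropp. Finding structure with randomness. \emph{SIAM Review} 53, 2011.
\bibitem[Hiai and Petz(2000)]{hiai} F.~Hiai and D.~Petz. \emph{The Semicircle Law, Free Random Variables and Entropy}. AMS, 2000.
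\bibitem[Knill et~al.(2000)]{knill} E.~Knill, R.~Laflamme and L.~Viola. Theory of quantum error correction for general noise. \emph{Physical Review Letters} 84, 2000.
\bibitem[Kong and Valiant(2017)]{kong17} W.~Kong and G.~Valiant. Spectrum estimation from samples. \emph{Annals of Statistics} 45, 2017.
\bibitem[Kong and Valiant(2018)]{kong18} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.
\bibitem[Li et~al.(2014)]{li} Y.~Li, H.~L. Nguyen and D.~P. Woodruff. On sketching matrix norms and the top singular vector. \emph{SODA}, 2014.
\bibitem[Mixon and Vose(2024)]{mixon} D.~G. Mixon and B.~Vose. Recovering a group from few orbits. arXiv:2411.17434, 2024.
\bibitem[Mroueh et~al.(2015)]{mroueh} Y.~Mroueh, S.~Voinea and T.~Poggio. Learning with group invariant features: a kernel perspective. \emph{NIPS}, 2015.
\bibitem[Pal and Savvides(2015)]{pal} D.~K. Pal and M.~Savvides. Unitary-group invariant kernels and features from transformed unlabeled data. arXiv preprint, November 2015.
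\bibitem[Raj et~al.(2017)]{raj} A.~Raj, A.~Kumar, Y.~Mroueh, P.~T. Fletcher and B.~Sch\"olkopf. Local group invariant representations via orbit embeddings. \emph{AISTATS}, 2017.
\bibitem[Soleymani et~al.(2026)]{soleymani} A.~Soleymani, B.~Tahmasebi, P.~Jaillet and S.~Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.
\bibitem[Tahmasebi and Jegelka(2023)]{tahmasebi} B.~Tahmasebi and S.~Jegelka. The exact sample complexity gain from invariances for kernel regression. \emph{NeurIPS}, 2023.
\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Yang(2026)]{yang} L.~F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.
\end{thebibliography}

\newpage
\section{Supplementary Material}\label{sec_supp}

Unmarked matrix norms are operator norms. We use two elementary facts repeatedly.

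First, $\omega$ is a trace, so $\omega(ab)$ is real for self-adjoint $a,b$. Hence a finite-dimensional $*$-closed subspace of $\C\G$ that contains $1$ has, modulo null elements, a basis of self-adjoint elements $a_0=1,a_1,\dots,a_m$ with $\omega(a_\mu a_{\mu'})=\delta_{\mu\mu'}$. We call this a \emph{standard basis}. The matrices $\rho_d(a_\mu)$ have norms bounded independently of $d$.

Second, if a target takes the values $f,f'$ under laws $\PP,\PP'$, then Le Cam's two-point bound gives
\begin{equation}\label{eq_lecam}
\max\{\E|\widehat f-f|,\ \E'|\widehat f-f'|\}\ \ge\ \tfrac12|f-f'|\,(1-\TV(\PP,\PP')).
\end{equation}

\subsection{Proof of Lemma~\ref{lem_compose}}
\begin{proof}
The factors are independent and $\E\widehat g_h=\rho(g_h)$, which gives unbiasedness. A standard complex Gaussian vector satisfies $\E[tt^*Att^*]=A+(\tr A)I$. Therefore
\[
\E[\widehat g_hA\widehat g_h^{\,*}]=\rho(g_h)A\rho(g_h)^*+K_0^{-1}(\tr A)I .
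\]
Applying this $\ell$ times, starting from $A=yy^*$, gives $\E[\widehat wyy^*\widehat w^*]=\rho(w)yy^*\rho(w)^*+\beta I$ for a scalar $\beta$. This scalar is the variance of $x^*\widehat wy$. Each step multiplies the trace by $1+d/K_0$, so $1+d\beta=(1+d/K_0)^\ell$. Finally, $K_0\ge K/(2\ell)$ and $K\le d$ give $1+d/K_0\le3\ell d/K$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem_code}}
\begin{proof}
Enlarge $\mathcal A$ so that it is $*$-closed and contains $1$. Take a standard basis and put $e_\mu=\rho_d(a_\mu)$. We need an isometry with $\iota^*e_\mu\iota=0$ for $1\le\mu\le m$. If $m=0$ there is nothing to prove.

For a unit vector $\lambda\in\mathbb R^m$ let $e_\lambda=\sum_{\mu\ge1}\lambda_\mu e_\mu$. Uniformly in $\lambda$, we have $\|e_\lambda\|\le b$ for a constant $b$, while $\tr e_\lambda/d\to0$ and $\tr e_\lambda^2/d\to1$. For large $d$ the positive eigenvalues of $e_\lambda$ therefore sum to at least $d/(3b)$. At least $d/(6b^2)$ of them must then be at least $\eta=1/(6b)$. So every subspace of codimension less than $d/(6b^2)$ contains a unit vector $v$ with $v^*e_\lambda v\ge\eta$.

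Let $\Lambda$ be a finite $\eta/(2b)$-net of the unit sphere of $\mathbb R^m$, and let $n=\lfloor d/(6b^2(m+1)|\Lambda|)\rfloor$. Choose unit vectors $v_{j,\lambda}$, for $j\le n$ and $\lambda\in\Lambda$, one after another. Require that $v_{j,\lambda}^*e_\lambda v_{j,\lambda}\ge\eta$, and that $v_{j,\lambda}$ is orthogonal to $e_0v,\dots,e_mv$ for every earlier vector $v$. The previous paragraph shows that this is possible.

Fix $j$ and consider the points $z_\lambda=(v_{j,\lambda}^*e_\mu v_{j,\lambda})_{\mu=1}^m\in\mathbb R^m$. They have norm at most $b$. Every unit vector of $\mathbb R^m$ has inner product at least $\eta/2$ with one of them, so their convex hull contains $0$. Write $0=\sum_\lambda\beta_\lambda z_\lambda$ as a convex combination, and let the $j$th column of $\iota$ be $\sum_\lambda\sqrt{\beta_\lambda}\,v_{j,\lambda}$. All cross terms vanish by construction. Hence $\iota^*\iota=I$ and $\iota^*e_\mu\iota=0$ for $\mu\ge1$.
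\end{proof}

\subsection{Proof of Lemma~\ref{lem_smooth}}
\begin{proof}
For $h=0$ take $H=\Pi_0$. Assume $h\ge1$.

\textit{Step 1: A conditional Wishart density.} The maps $e_\mu\iota$ are isometries with orthogonal ranges, so $\Xi$ is a standard complex Gaussian $n\times(m+1)q$ matrix. The matrix $M=\Xi^*\Xi$ has density proportional to $\det(M)^\nu e^{-\tr M}$ on the positive definite cone, where $\nu=n-(m+1)q$ \citep{goodman}. Choose $c$ so that $(m+1)q\le n/4$. Write $M_{\mu\mu'}$ for the $q\times q$ blocks of $M$.

Let $A=\iota^*T$. Then $T=\iota A+R$, and $A$ is independent of $R$. For $\mu\ge1$ we have $\iota^*e_\mu\iota=0$, so $\iota^*e_\mu T=\iota^*e_\mu R$ is a function of $R$, and
\[
W_0=M_{00}+R^*R,\qquad W_\mu=M_{0\mu}+M_{\mu0}+R^*e_\mu R .
\]
Thus, for fixed $R$, the operator $\partial^\mu_{kj}$ acts on $\Phi(W)$ as $\partial/\partial(M_{0\mu})_{kj}$.

By unitary invariance of $A$, the law of the first block row of $M$ given $R$ depends only on $(M_{\mu\mu'})_{\mu,\mu'\ge1}$. It is therefore the Wishart law conditioned on these blocks, with density
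\[
p\ \propto\ \det(M)^\nu e^{-\tr M_{00}}\,\mathbf 1_{M>0}.
\]
For $\nu>h$ this function is $C^h$. It decays exponentially together with its derivatives, because $\|M_{0\mu}\|^2\le\|M_{00}\|\|M_{\mu\mu}\|$ on its support. Integration by parts gives the asserted identity with $H=(-1)^h(\Delta p)/p$, the derivatives now being taken in $M$.

\textit{Step 2: Expansion of $H$.} Put $Y=\nu M^{-1}$ and $\partial_{\alpha\beta}=\partial/\partial M_{\alpha\beta}$, with $\alpha$ in block $0$. Then
\[
\partial_{\alpha\beta}\log p=(Y-I)_{\beta\alpha},\qquad \partial_{\alpha'\beta'}Y_{\beta\alpha}=-\nu^{-1}Y_{\beta\alpha'}Y_{\beta'\alpha}.
\]
For a permutation $\tau$ of $\{1,\dots,h\}$, let $|\tau|$ be the least number of transpositions whose product is $\tau$. Induction on $h$ gives
\begin{equation}\label{eq_perm}
\frac{\partial_{\alpha_1\beta_1}\cdots\partial_{\alpha_h\beta_h}p}{p}=\sum_\tau(-\nu)^{-|\tau|}\prod_{l:\,\tau(l)=l}(Y-I)_{\beta_l\alpha_l}\prod_{l:\,\tau(l)\ne l}Y_{\beta_l\alpha_{\tau(l)}} .
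\end{equation}
Indeed, a new derivative either falls on $p$ and creates a fixed point, or falls on the $l$th factor and is inserted after $l$ in its cycle.

To obtain $H_{k_0k_h}$, set $\alpha_l=(0,k_{l-1})$ and $\beta_l=(\mu_l,k_l)$, multiply by $\prod_{l=0}^h(\Pi_l)_{k_lk_l}$, and sum over $k_1,\dots,k_{h-1}$. The $l$th factor in \eqref{eq_perm} is the $(k_l,k_{\tau(l)-1})$ entry of a block of $Y$ or of $Y-I$. Following the map $l\mapsto\tau(l)-1$, the factors form one open chain from $k_h$ to $k_0$ and some closed loops. Modulo $h$, this map is the product of an $h$-cycle and $|\tau|$ transpositions. It has at most $|\tau|+1$ cycles, one of which is the open chain.

Hence the $\tau$-term of $H$ is $\pm\nu^{-|\tau|}$ times the transpose of a product of blocks and projections, times at most $|\tau|$ traces of such products. It contains $h$ blocks in all. If $\tau$ has $f$ fixed points, then $f$ of these are blocks of $Y-I$, and
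\begin{equation}\label{eq_count}
f+2|\tau|\ge h .
\end{equation}

\textit{Step 3: The norm of $H$.} Let $\zeta=1+\|Y\|+n^{-1/2}\|\Xi\|+\theta^{-1/2}\|Y-I\|$. We claim that each fixed moment of $\zeta$ is bounded by a constant once $n$ is large.

We use two facts about a real standard Gaussian $n\times q'$ matrix $\Gamma$ with $q'\le n/2$. First, $\|\Gamma^{\top}\Gamma/n-I\|$ is $O(\sqrt{q'/n})$ in every fixed $L^s$ norm \citep[Theorem~4.6.1]{vershynin}. Second, for $u\ge1$ and $n-q'\ge4$, the norm of the pseudoinverse of $\Gamma$ exceeds $u\,e\sqrt n/(n-q'+1)$ with probability at most $u^{-(n-q')}$ \citep[Proposition~10.4]{halko}.

Apply these to $\Gamma=\sqrt2\,[\re\Xi,\operatorname{Im}\Xi]$. Since $\Xi$ is $\Gamma$ times an isometry, $M$ is a compression of $\Gamma^\top\Gamma$. So $\theta^{-1/2}\|M/n-I\|$ and $\|nM^{-1}\|$ have bounded moments. The claim follows from $Y-I=nM^{-1}(\nu I/n-M/n)$ and $1-\nu/n=(m+1)\theta$.

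A trace is at most $q$ times an operator norm. By Step 2 and \eqref{eq_count}, the $\tau$-term has norm at most $C\zeta^h\theta^{|\tau|+f/2}\le C\zeta^h\theta^{h/2}$. Therefore $\E\|H\|_F^2\le q\,\E\|H\|^2\le Cq\theta^h$.

\textit{Step 4: The trace of $H$.} Taking $\Phi=1$ shows that $\E\tr H=0$. The $\tau$-term of $\tr H$ is $\pm\nu^{-|\tau|}$ times a product of at most $|\tau|+1$ traces. Its differential is a sum of terms in which one block is replaced by a block of $dY$. The trace containing that block is at most $\sqrt q\,\|dY\|_F$ times the operator norms of its other factors. At least $f-1$ blocks of $Y-I$ remain in the term. By \eqref{eq_count},
\[
|d\tr H|\le C\zeta^h\theta^{(h-1)/2}\sqrt q\,\|dY\|_F .
\]
Also $dY=-\nu^{-1}Y(d\Xi^*\,\Xi+\Xi^*d\Xi)Y$, so $\|dY\|_F\le C\zeta^3n^{-1/2}\|d\Xi\|_F$. The gradient of $\tr H$ with respect to $\Xi$ thus has norm at most $C\zeta^{h+3}\theta^{h/2}$.

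The function $\tr H$ is smooth away from the rank-deficient matrices. These have real codimension at least two, so almost every coordinate line avoids them. Since $\tr H$ and its gradient are square integrable, $\tr H$ belongs to the Gaussian Sobolev space. The Gaussian Poincar\'e inequality gives $\E|\tr H|^2\le C\theta^h$.
\end{proof}

\subsection{Proof of Theorem~\ref{th_indist}}
\begin{proof}
Write $\rho=\rho_d$ and $x_i=x_i(\varphi)$, and use a dot for $d/d\varphi$. Number all the templates $t_1,\dots,t_q$, where $q=|\cS|K$, and let $T$ be the matrix with these columns. Let $S_k$ be the set under which $t_k$ is observed. By hypothesis, on $B^r$ the Gram function $\gamma_{\mathbf x(\varphi)}=\cos^2\varphi\,\gamma_{\mathbf u}+\sin^2\varphi\,\gamma_{\mathbf u'}$ does not depend on $\varphi$.

\textit{Step 1: Reduction to a Gram matrix.} The matrix $U^*T$ is standard Gaussian and independent of $U$. So the data have the law of $U$ applied to the list of vectors $x_i$ and $\rho(s)t_k$, $s\in S_k$. Given this list, the law of its image under $U$ depends only on its Gram matrix $Z$. The entries of $Z$ are
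\[
Z_{i,i'}=x_i^*x_{i'},\qquad Z_{i,ks}=\overline{Z_{ks,i}}=x_i^*\rho(s)t_k,\qquad Z_{ks,js'}=t_k^*\rho(s)^*\rho(s')t_j .
\]
The entries $Z_{i,i'}$ do not depend on $\varphi$. It therefore suffices to prove
\begin{equation}\label{eq_goal}
\Big|\frac d{d\varphi}\E F(Z)\Big|\le C\sqrt{K^{r+1}/d^{\,r}}
\end{equation}
for every real, smooth, compactly supported function $F$ on Hermitian matrices with $|F|\le1$.

\textit{Step 2: Short words cancel.} Write $\partial_{\alpha,\beta}=\partial/\partial Z_{\alpha,\beta}$. Define a row vector, a column vector and a $d\times d$ matrix of constant-coefficient differential operators by
\[
\sL_k=\sum_{i,\,s\in S_k}x_i^*\rho(s)\,\partial_{i,ks},\qquad
\sR_k=\sum_{i,\,s\in S_k}\rho(s)^*x_i\,\partial_{ks,i},\qquad
\sD_{kj}=\sum_{s\in S_k,\,s'\in S_j}\rho(s)^*\rho(s')\,\partial_{ks,js'} .
\]
For a scalar function $\Phi(Z)$, the chain rule reads
\begin{equation}\label{eq_chain}
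\nabla_{\bar t_k}\Phi=\sR_k\Phi+\sum_j(\sD_{kj}\Phi)\,t_j,\qquad
\nabla_{t_k}\Phi=\sL_k\Phi+\sum_lt_l^*\,(\sD_{lk}\Phi).
\end{equation}
Differentiating under the expectation gives
\[
\frac d{d\varphi}\E F=2\re\sum_k\E[(\dot\sL_kF)\,t_k].
\]
A standard complex Gaussian variable $z$ satisfies $\E[z\Phi]=\E[\partial\Phi/\partial\bar z]$. Apply this to each coordinate of $t_k$ and use the first identity in \eqref{eq_chain}. This replaces $t_k$ by $\sR_k+\sum_j\sD_{kj}t_j$, with all derivatives acting on $F$. After $r$ such steps,
\begin{equation}\label{eq_expand}
\sum_k\E[(\dot\sL_kF)t_k]=\sum_{h=0}^{r-1}\E[\dot\sL\sD^h\sR F]+\mathrm{Rem},\qquad
\mathrm{Rem}=\sum_{k,j}\E\big[(\dot\sL_k(\sD^r)_{kj}F)\,t_j\big].
\end{equation}
Here $\sD^h$ is the power of the block matrix $(\sD_{kj})$, and $\sL\sD^h\sR=\sum_{k,j}\sL_k(\sD^h)_{kj}\sR_j$. Explicitly,
\[
\sL\sD^h\sR=\sum x_i^*\rho(s_0s_0'^{-1}\cdots s_hs_h'^{-1})x_{i'}\ \ \partial_{i,k_0s_0}\Big(\prod_{l=1}^h\partial_{k_{l-1}s_{l-1}',\,k_ls_l}\Big)\partial_{k_hs_h',i'} ,
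\]
where the sum runs over $i,i'$, over $k_0,\dots,k_h$, and over $s_l,s_l'\in S_{k_l}$.

Since $F$ is real, complex conjugation reverses each such chain of indices. So the conjugate of $\dot\sL\sD^h\sR F$ is $\sL\sD^h\dot\sR F$, and
\[
2\re\,\dot\sL\sD^h\sR F=\Big(\frac d{d\varphi}\,\sL\sD^h\sR\Big)F .
\]
The coefficients of $\sL\sD^h\sR$ are entries of the Gram function on $B^{h+1}$. They are constant in $\varphi$ when $h\le r-1$. Hence the sum over $h$ in \eqref{eq_expand} has real part zero, and $\frac d{d\varphi}\E F=2\re\,\mathrm{Rem}$.

\textit{Step 3: Removing $\dot\sL$.} Fix $S\in\cS$. For coefficients $c_{is}$ with $s\in S$, put $z=\sum c_{is}\rho(s)^*u_i$ and $z'=\sum c_{is}\rho(s)^*u_i'$. The hypotheses give $z\perp z'$, and also $\|z\|=\|z'\|$ if $r\ge1$. On the stated range of $\varphi$ it follows in both cases that
\[
\|-\sin\varphi\,z+\cos\varphi\,z'\|\le\sqrt3\,\|\cos\varphi\,z+\sin\varphi\,z'\| .
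\]
So $\rho(s)^*x_i\mapsto\rho(s)^*\dot x_i$ defines a linear map on the span of these vectors. Extend it by zero on the orthogonal complement, and call its adjoint $J_S$. Then $\|J_S\|\le\sqrt3$, the rank of $J_S$ is at most $N|S|$, and $\dot\sL_k=\sL_kJ_{S_k}$.

Take a standard basis $a_0,\dots,a_m$ of $\spn\{s^{-1}s':s,s'\in\bigcup\cS\}$. Put $e_\mu=\rho(a_\mu)$ and $W_\mu=T^*e_\mu T$. Expanding $s^{-1}s'$ in this basis gives $\rho(s)^*\rho(s')=\sum_\mu c_\mu(s,s')e_\mu$, with $c_\mu(s',s)=\overline{c_\mu(s,s')}$. Thus $Z_{ks,js'}=\sum_\mu c_\mu(s,s')(W_\mu)_{kj}$. Through this formula we regard $F$ as a function of the Hermitian matrices $W_\mu$ and the entries $Z_{i,ks}$. Then $\sD_{kj}=\sum_\mu e_\mu\partial^\mu_{kj}$, in the notation of Lemma~\ref{lem_smooth}.

For a word $\vec\mu=(\mu_1,\dots,\mu_r)$ write $\partial^{\vec\mu}=\partial^{\mu_1}\cdots\partial^{\mu_r}$ and $Q=Q_{S,\vec\mu}=J_Se_{\mu_1}\cdots e_{\mu_r}$. Empty products are identity matrices. Then
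\[
\mathrm{Rem}=\sum_{S,\vec\mu}\ \sum_{k:\,S_k=S}\ \sum_j\E\big[(\sL_k\partial^{\vec\mu}_{kj}F)\,Qt_j\big].
\]
Eliminate $\sL_k$ by the second identity in \eqref{eq_chain}, and use the Gaussian identity
\[
\E[(\nabla_{t_k}\Phi)Qt_j]=\E[\Phi\,(t_k^*Qt_j-\delta_{kj}\tr Q)].
\]
If $\Pi_S$ is the diagonal projection onto $\{k:S_k=S\}$, the result is
\begin{equation}\label{eq_rem}
\mathrm{Rem}=\sum_{S,\vec\mu}\E\Big[\sum_{k,j}(\Pi_S\partial^{\vec\mu}F)_{kj}\,(t_k^*Qt_j-\delta_{kj}\tr Q)-\sum_{\mu_0}\sum_{l,j}(\partial^{\mu_0}\Pi_S\partial^{\vec\mu}F)_{lj}\ t_l^*e_{\mu_0}Qt_j\Big].
\end{equation}
The sums over $S$, $\vec\mu$ and $\mu_0$ have a bounded number of terms. The matrices $e_{\mu_0}Q$, which include $Q$, have bounded rank and bounded norm.

\textit{Step 4: Removing the other derivatives.} Fix $\varphi$. Let $V$ be the span of all the vectors $\rho(s)^*x_i$ and of the ranges of all the matrices $e_{\mu_0}Q$ and their adjoints. Its dimension is bounded. Lemma~\ref{lem_code}, applied to the span of the products $a_\mu a_{\mu'}$, gives an isometry with $\iota^*e_\mu e_{\mu'}\iota=\delta_{\mu\mu'}I$. Restrict it to a subspace of bounded codimension so that the range of every $e_\mu\iota$ is orthogonal to $V$. The displayed property is preserved, and for large $d$ we still have $n\ge cd$. So Lemma~\ref{lem_smooth} applies when $K/d$ is small, with $\theta=q/n\le CK/d$.

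The projection of $T$ onto $V$ is a function of $R$ and is independent of $\Xi$. It determines the entries $Z_{i,ks}$ and all the quadratic forms in \eqref{eq_rem}. Conditioning on $R$, we may therefore replace each matrix of derivatives in \eqref{eq_rem} by $HF$, where $h=r$ in the first sum and $h=r+1$ in the second. Let $Q'$ denote $Q$ or $e_{\mu_0}Q$. Conditioning now on $\Xi$, the variance formula for a complex Gaussian quadratic form gives
\[
\E\Big|\sum_{k,j}H_{kj}(t_k^*Q't_j-\delta_{kj}\tr Q')\Big|^2=\|Q'\|_F^2\ \E\|H\|_F^2\le Cq\theta^h .
\]
The second sum in \eqref{eq_rem} is not centered. Centering it adds the term $\tr Q'\cdot\E[F\tr H]$, which is $O(\theta^{(r+1)/2})$ by the trace bound of Lemma~\ref{lem_smooth}. Since $|F|\le1$, we conclude that
\[
|\mathrm{Rem}|\le C\big(\sqrt{q\theta^r}+\sqrt{q\theta^{r+1}}+\theta^{(r+1)/2}\big)\le C\sqrt{K^{r+1}/d^{\,r}} .
\]
The constants do not depend on $\varphi$, so this proves \eqref{eq_goal}.
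\end{proof}

\subsection{Proof of Theorem~\ref{th_rate}}
\begin{proof}
By the definition of depth, $\rho(w)=\sum_{g\in B^\ell}c_g\rho(g)$ with coefficients that do not depend on $d$ or $U$. For $K\ge\ell$, estimate each term by Lemma~\ref{lem_compose}. The estimate $0$ has error at most $1$, which also covers $K<\ell$ after enlarging $C$. This proves the upper bound.

For the lower bound let $r=\ell-1$, so that $r<\ell(w)$. Equip $\C\G$ with the semi-inner product $\omega(a^*b)$. The component of $w$ orthogonal to $\spn B^r$ has some norm $\kappa>0$. Normalizing it gives $a\in\C\G$ with
\[
\omega(a^*a)=1,\qquad\omega(a^*w)=\kappa,\qquad\omega(a^*g)=0\quad(g\in B^r).
\]
Apply Lemma~\ref{lem_code} to the span of $g$, $a^*g$, $ga$ and $a^*ga$ for $g\in B^{r+1}\cup\{w\}$. Let $z,z'$ be two columns of $\iota$, and put
\[
\mathbf u=(\rho_d(a)z,\ z),\qquad\mathbf u'=(-\rho_d(a)z',\ z').
\]
For $g\in B^{r+1}\cup\{w\}$ all cross terms between $\mathbf u$ and $\mathbf u'$ vanish, and the two Gram functions have the same diagonal. Their off-diagonal entries are $\pm\omega(a^*g)$ and $\pm\omega(ga)=\pm\overline{\omega(a^*g^{-1})}$, which vanish on $B^r$. So Theorem~\ref{th_indist} applies. The pair $\mathbf x(\varphi)=(x,y)$ consists of unit vectors, and
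\begin{equation}\label{eq_path}
x^*\rho_d(g)y=\omega(a^*g)\cos2\varphi\qquad(g\in B^{r+1}\cup\{w\}).
\end{equation}
Take $\varphi=\pi/4\pm\varepsilon$, where $\varepsilon=c\min\{1,\sqrt{d^{\,r}/K^{r+1}}\}$ and $c$ is small. The two laws are within $1/2$ in total variation, while the values of $f_w$ differ by $2\kappa\sin2\varepsilon$. Now apply \eqref{eq_lecam}.
\end{proof}

\subsection{Proof of Theorem~\ref{th_kernel}}
\begin{proof}
Choose a basis of $\spn\pi(\G)$ from $\pi(B^D)$. Each $\pi(g)$ is a combination of the basis elements, with coefficients bounded uniformly in $g$. Lemma~\ref{lem_compose} thus gives estimates of all the $f_g$ whose maximal error has expectation at most $C\sqrt{d^{D-1}/K^D}$. Clip them to $[-1,1]$ and substitute them into
\[
k_\Psi(x,y)=e^{-(\|x\|^2+\|y\|^2)/2\sigma^2}\int_\G e^{f_g/\sigma^2}\,dg .
\]
The exponential is Lipschitz on bounded intervals. Together with $0\le k_\Psi\le1$, which also covers $K<D$, this gives the upper bound.

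For the lower bound choose $w$ of depth $D$ and use the path from the previous proof. Since $r+1=D$, identity \eqref{eq_path} extends by linearity to all $g\in\G$. With $\xi=\cos2\varphi\in[-\frac12,\frac12]$ and $\psi(g)=\re\omega(a^*g)$, we get
\[
k_\Psi(x,y)=e^{-1/\sigma^2}\int_\G e^{\xi\psi(g)/\sigma^2}dg .
\]
The function $\psi$ is continuous and $\psi(w)>0$, so the right side has a positive second derivative in $\xi$. It does not depend on $d$. Its first derivative is therefore bounded away from zero on some fixed subinterval. Choose two points of that subinterval at distance $c\min\{1,\sqrt{d^{D-1}/K^D}\}$, and apply Theorem~\ref{th_indist} and \eqref{eq_lecam}.
\end{proof}

\subsection{Proof of Theorem~\ref{th_complete}}
\begin{proof}
For $\delta\ge0$, let $\Lambda(\delta)$ be half the maximum of $f(\gamma)-f(\gamma')$ over pairs in $\mathcal P$ whose entries differ by at most $\delta$ on $B^r$. By compactness, $\Lambda(\delta)\to\Lambda(0)$ as $\delta\to0$.

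In window $r$ we have $d^{r-1}/K^r\to0$. Fix $\delta>0$. By Lemma~\ref{lem_compose}, all entries of $\gamma_{\mathbf x}$ on $B^r$ can be estimated within $\delta$, with probability tending to one uniformly in $U$ and $\mathbf x$. Consider the members of $\mathcal P$ that lie within $\delta$ of these estimates. Output the average of the largest and smallest values of $f$ on them, or $0$ if there are none. On the event just described, the error is at most $\Lambda(2\delta)$. Since $f$ is bounded, $\limsup\Risk(f)\le\Lambda(2\delta)$. Now let $\delta\to0$.

Conversely, take $\gamma,\gamma'$ attaining $\Lambda(0)$. For large $d$, realize them by tuples $\mathbf u,\mathbf u'$ supported on disjoint sets of copies of $\pi$. In window $r$ we have $K^{r+1}/d^{\,r}\to0$, so Theorem~\ref{th_indist} gives $\TV(\PP_{\mathbf u},\PP_{\mathbf u'})\to0$. By \eqref{eq_lecam}, $\liminf\Risk(f)\ge\Lambda(0)$.

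Now let $f=f_w$, and let $\kappa$ be the distance from $\pi(w)$ to $\spn\pi(B^r)$. Subtracting a best approximation from $\pi(w)$ shows that $\Lambda(0)\le\kappa$. If $\kappa>0$, duality gives a matrix $X$ of trace norm one with $\tr(X\pi(w))=\kappa$ and $\tr(X\pi(g))=0$ on $B^r$. Write its singular value decomposition as $X=\sum_j\lambda_jv_jz_j^*$. The unit vectors $x=\bigoplus_j\sqrt{\lambda_j}\,z_j$ and $y=\bigoplus_j\sqrt{\lambda_j}\,v_j$ satisfy $x^*\rho_d(g)y=\tr(X\pi(g))$. So $(x,y)$ and $(-x,y)$ have the same Gram function on $B^r$, and $f_w$ takes the values $\pm\kappa$ on them. Hence $\Lambda(0)\ge\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{th_labels}}
\begin{proof}
Write the test point as $x=\rho(h)Uz_\epsilon$, with $h\in\G$ and $\epsilon\in\{+,-\}$ independent and uniform. For a labeled point $y=\rho(g)Uz_{\epsilon'}$ and $b\in B^r$, the number $x^*\rho(b)y$ equals $1$ if $\epsilon=\epsilon'$ and $h=bg$. Otherwise it equals $0$.

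By Lemma~\ref{lem_compose}, all these finitely many numbers can be estimated within $1/3$ with probability tending to one. If some estimate has real part above $1/2$, output the label of the corresponding $y$. Otherwise toss a fair coin. The error probability tends to $0$ when $h\in B^rL$, and to $1/2$ otherwise.

For the lower bound, reveal $h$ to the learner and suppose $h\notin B^rL$. Consider the tuple formed by the labeled points and the test point. Its Gram function on $B^r$ is the same for both values of $\epsilon$. Move the tuple for $\epsilon=-$ into two other copies of $\pi$, by a unitary that commutes with $\rho_d$. This does not change the law of the data, because $U$ is Haar distributed. Theorem~\ref{th_indist} now shows that the total variation distance between the laws for $\epsilon=+$ and $\epsilon=-$ tends to zero. So the conditional error probability is at least $1/2-o(1)$. Averaging over $h$ completes the proof.
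\end{proof}

\end{document}
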